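# Which Discriminators Break the Curse? Minimax Off-Policy Interval Estimation Without a Weight Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study confidence intervals for the value of a policy in a discounted Markov decision process when only the action-value function is modeled. Distributional shift is measured by $\mathbb E_\mu\mathbb G(\tau)$, where $\tau$ is the marginalized importance weight and $\mathbb G$ is a convex discriminator. We ask when a bound on this quantity can replace a model for $\tau$, and answer the question for every $\mathbb G$. The minimax length tends to zero if and only if $\mathbb G$ is superlinear and is infinite at zero. In that case we determine its logarithm up to a factor $1+o(1)$. The symmetrized Kullback–Leibler divergence gives the rate $\gamma^{(1/2+o(1))\log^* n}$, and the symmetrized $\chi^2$ divergence gives a power of $\log n$. Polynomial rates occur exactly when $\mathbb G$ forces $\tau$ to be bounded above and away from zero. Their exponent is determined by a generalized Kantorovich constant. In particular, under $|\tau-1|\le\rho$ the exponent is $1/2$ if and only if $\gamma+\rho^2\le1$. One interval attains all these rates without knowing $\mathbb G$, and it is valid for adaptively collected data.

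## 1 Introduction

Off-policy evaluation (OPE) estimates the return of a target policy from transitions collected under other policies. When the estimate informs a costly decision, it should come with a confidence interval (CI) that is valid in finite samples.

Many OPE methods use two function classes: a class $\mathcal Q$ for the action-value function $q^\pi$, and a class $\Omega$ for the ratio $\tau$ between the target occupancy and the data distribution [2, 3]. The intervals of [4, 5] remain valid when $\Omega$ is misspecified, but their length depends on it. Zhou, Li, Zhu and Qu [1] identify a resulting "curse of the tradeoff": a small $\Omega$ leaves bias, while a large $\Omega$ adds uncertainty. They introduce a strongly convex *discriminator* $\mathbb G$, which is meant both to measure distributional shift and to remove the cost of a large $\Omega$.

This dual role raises a question about the discriminator itself. *For which $\mathbb G$ does a bound on $\mathbb E_\mu\mathbb G(\tau)$ allow short intervals with no model for $\tau$, and how short can they be?*

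Earlier work settles one kind of shift bound. Foster et al. [6] showed that $q^\pi\in\mathcal Q$ and an upper bound on $\tau$ do not suffice in large state spaces, and pointed to over-coverage as an obstacle. Jia et al. [7] bounded the sample complexity through a concentrability coefficient of an aggregated model, which depends on $\mathcal Q$ and on the unknown dynamics.

Positive results use other information. Examples are bounded transition densities [8, 9], partial Bellman completeness [10], a condition on feature dynamics [11], and an estimable ratio [12, 13]. Li and Jiang [14] give a data-dependent bound under realizability alone, whose size depends on the learned weights. To our knowledge, none of this work determines which divergences suffice or the rates they yield.

Our contributions are as follows. First, we show that consistency is possible exactly when $\mathbb G(x)/x\to\infty$ and $\mathbb G(0)=\infty$. Strong convexity is neither necessary nor sufficient. The discriminators of [1] are bounded near zero, so none of them qualifies.

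Second, we give the minimax rate for every qualifying discriminator, with upper and lower bounds that match on the logarithmic scale. When $\mathbb G$ permits arbitrarily large or arbitrarily small ratios, the rate is obtained by iterating an explicit scalar map.

Third, when $\mathbb G$ confines the ratio to a band, we find the exact polynomial exponent. The usual $L_2$ contraction argument [15] covers $|\tau-1|<(1-\gamma)/(1+\gamma)$. The true boundary for the root-$n$ exponent is $\sqrt{1-\gamma}$. At $\gamma=0.95$ these values are $0.026$ and $0.224$.

Lastly, a single interval attains every one of these rates, and its validity needs no independence or mixing.

Section 2 gives the setting and Section 3 constructs the interval. Section 4 classifies the discriminators, and Section 5 states the finite-sample bounds behind the classification. Section 6 discusses limitations. Proofs are in the appendix.

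## 2 Preliminaries

### 2.1 Markov Decision Process and Offline Data

Consider an MDP with discount factor $\gamma\in(0,1)$, initial state $s^0$, reward function $r$ and target policy $\pi$. Write $x=(s,a)$ and $\nu f=\int f\,\mathrm d\nu$. For bounded $f$, put
$$f(s,\pi)=\mathbb E_{a\sim\pi(\cdot|s)}f(s,a),\qquad Pf(x)=\mathbb E[f(s',\pi)\mid x],\qquad d_0f=f(s^0,\pi).$$
Then $q^\pi=r+\gamma Pq^\pi$ and $J(\pi)=d_0q^\pi$. We normalize so that $q^\pi$ takes values in $[0,1]$. The discounted occupancy $d=(1-\gamma)\sum_t\gamma^td_0P^t$ is the unique solution of the flow equation
$$d(f-\gamma Pf)=(1-\gamma)\,d_0f\quad\text{for all bounded }f. \tag{1}$$

The data $\{x_i,r_i,s_i'\}_{i=1}^n$ satisfy the collection condition of [1, 5]. Given $x_i$ and all earlier transitions, $r_i=r(x_i)$ and $s_i'$ follows the transition kernel at $x_i$. The choice of $x_i$ is unrestricted. Define the design distribution
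$$\mu=\frac1n\sum_{i=1}^n\operatorname{Law}(x_i\mid x_1,\dots,x_{i-1}).$$
For i.i.d. data this is the sampling distribution. In general it is random.

### 2.2 Discriminators and Minimax Length

We enlarge the family in Definition 3.1 of [1].

**Definition 2.1.** A *discriminator* is a convex, lower semicontinuous function $\mathbb G:[0,\infty)\to[0,\infty]$ that is finite near $1$ and has $\mathbb G(1)=0$. It is *confining* if $\mathbb G(0)=\infty$ and $\mathbb G(x)/x\to\infty$ as $x\to\infty$. Its *range* is $R=\overline\tau/\underline\tau\in(1,\infty]$, where $\underline\tau$ and $\overline\tau$ are the endpoints of $\{\mathbb G<\infty\}$.

The shift is $D_{\mathbb G}(d\|\mu)=\mu\,\mathbb G(\tau)$, where $\tau$ is the density of $d$ with respect to $\mu$. It is infinite if there is no density. Note that $R<\infty$ implies that $\mathbb G$ is confining.

Fix $B>0$, $\delta\in(0,1/4)$, and integers $Q_n\ge2$ with $\log Q_n=n^{o(1)}$.

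**Definition 2.2.** The *minimax length* $L_n$ is the infimum of all $\ell$ with the following property. For every state-action space, $s^0$ and $\pi$, and every class $\mathcal Q$ of at most $Q_n$ functions into $[0,1]$, some interval rule $I$ satisfies
$$\mathbb P\{J(\pi)\in I,\ |I|\le\ell\}\ge1-\delta$$
for all MDPs with $q^\pi\in\mathcal Q$ and all i.i.d. designs with $D_{\mathbb G}(d\|\mu)\le B$.

The rule may depend on $\mathcal Q$, $\mathbb G$, $B$ and even $\mu$. Our lower bounds hold with all this information. Our interval uses none of the last three.

## 3 Level-Set Confidence Interval Estimation

We test Bellman residuals against indicator weights built from $\mathcal Q$ itself. Intervals defined by residual constraints appear in [5, 16]. Comparing pairs of candidates on sets defined by their values is the idea of [8]. Here we use only the level sets of the *difference* of two candidates.

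Let $\mathcal Q$ be a finite class of functions into $[0,1]$, and let
$$\mathcal U=\big\{\{q-q'>k/n\}:\ q,q'\in\mathcal Q,\ k=0,\dots,n\big\},\qquad \Lambda=\log\frac{4n(n+1)|\mathcal Q|^2}{\delta}.$$
Write $n_U=\#\{i:x_i\in U\}$ and $\zeta_i(q)=r_i+\gamma q(s_i',\pi)-q(x_i)$. Define
$$\widehat{\mathcal Q}=\Big\{q\in\mathcal Q:\ \Big|\sum_{i:\,x_i\in U}\zeta_i(q)\Big|\le\sqrt{n_U\Lambda}+2\ \text{ for all }U\in\mathcal U\Big\},$$
$$\widehat I=\Big[\min_{q\in\widehat{\mathcal Q}}d_0q-\frac1n,\ \max_{q\in\widehat{\mathcal Q}}d_0q+\frac1n\Big].$$
If $\widehat{\mathcal Q}$ is empty, so is $\widehat I$.

**Theorem 3.1 (Level-set CI).** *Suppose some $q\in\mathcal Q$ satisfies $\|q-q^\pi\|_\infty\le1/n$. Put $\varepsilon=C\Lambda/n$ for a sufficiently large absolute constant $C$. Under the collection condition, with probability at least $1-\delta$, we have $J(\pi)\in\widehat I$ and $|\widehat I|\le d_0f+2/n$ for some function $0\le f\le1$ satisfying*
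$$\mu\big[\mathbf 1\{f>t\}(f-\gamma Pf)\big]\le\sqrt{\varepsilon\,\mu(f>t)}+\varepsilon\qquad\text{for all }t\in[0,1]. \tag{2}$$

The tolerance $1/n$ allows an infinite class to be replaced by a sup-norm net. All our length bounds are deterministic consequences of (2). This is why the interval adapts to every discriminator at once.

## 4 Classification of Discriminators

### 4.1 When the Curse Persists

**Theorem 4.1 (Consistency).** *If $\mathbb G$ is confining, then $L_n\to0$. Otherwise $\inf_nL_n>0$, however small $B$ is.*

Superlinearity prevents the target policy from spending much time where there are almost no data. The condition at zero concerns the opposite kind of shift. Transitions from states that the target never visits can pass for transitions from states that it does visit, if $\mathcal Q$ does not separate them. A discriminator that is bounded near zero tolerates a constant fraction of such data.

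**Remark 4.1.** This conflicts with Theorem 4.2 of [1], which asserts for every $\Omega$ and fixed $\lambda>0$ that
$$\sup_{w\in\Omega}\frac1n\sum_i\{w(x_i)\zeta_i(q^\pi)-\lambda\mathbb G(w(x_i))\}\le O(n^{-1/2})$$
with high probability. That assertion fails as stated. Take $\mathbb G(x)=(x-1)^2/2$, distinct $x_i$, independent residuals $\pm\lambda/2$, and let $\Omega$ contain all functions into $[0,2]$. The choice $w(x_i)=1+\zeta_i/\lambda$ makes the average converge to $\lambda/8$. We use no result of [1] in our proofs.

### 4.2 Discriminators of Infinite Range

For confining $\mathbb G$ and $u>0$, write $\{\mathbb G\le u\}=[\tau_-(u),\tau_+(u)]$. Define
$$I_\pm(m)=m\,\tau_\pm(1/m),\qquad \varphi=I_-^{-1}\circ I_+,\qquad h_n=\min\{h\ge0:\varphi^h(1/n)\ge1\},$$
where $\varphi^h$ is the $h$-fold iterate.

When $B=1$, a set of data mass $m$ has target mass between $I_-(m)$ and $I_+(m)$. Thus $\varphi(m)$ bounds, up to a factor $1/\gamma$, the data mass that can flow into that set in one step. Roughly, $h_n$ is the number of steps needed to reach a region that the sample misses.

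**Theorem 4.2 (Subpolynomial rates).** *If $\mathbb G$ is confining and $R=\infty$, then $h_n\to\infty$, $h_n=o(\log n)$, and*
$$L_n=\gamma^{(1+o(1))h_n}.$$

The table gives examples. Here $\log^*n$ counts the logarithms needed to bring $n$ below $1$, and $\theta=(1-1/p)/(1+1/b)$.

| Discriminator | $\varphi(m)$ as $m\downarrow0$ | $L_n$ |
|---|---|---|
| $(x-1)^2$, $\ x\log x-x+1$, or $x-1-\log x$ | not confining | bounded away from $0$ |
| $(x-1)\log x$ | $\sim1/\log\log(1/m)$ | $\gamma^{(1/2+o(1))\log^*n}$ |
| $\asymp x^p$ at $\infty$ and $\asymp x^{-b}$ at $0$, with $p>1$, $b>0$ | $\asymp m^\theta$ | $(\log n)^{-\log\gamma/\log\theta+o(1)}$ |
| $e^{x+1/x-2}-1$ | $\sim m\log^2(1/m)$ | $\gamma^{(1/2+o(1))\log n/\log\log n}$ |

The symmetrized $\chi^2$ divergence, $\mathbb G(x)=(x-1)^2(1+1/x)$, has $\theta=1/4$.

### 4.3 Discriminators of Finite Range

For $1<R<\infty$ and $\sigma>0$, define the generalized Kantorovich constant (see [17])
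$$K(R,\sigma)=\max_{0\le p\le1}\{p+(1-p)R\}^\sigma\{p+(1-p)R^{-\sigma}\}.$$
Let $\sigma^*=\sigma^*(R)$ be the unique solution of $\gamma K(R,\sigma^*)=1$, which exists by Lemma A.2.

**Theorem 4.3 (Polynomial rates).** *If $R<\infty$, then*
$$L_n=n^{-\alpha+o(1)},\qquad\alpha=\min\Big\{\frac12,\ \frac{\sigma^*}{1+\sigma^*}\Big\}.$$
*If $\sigma^*>1$, then more precisely $n^{-1/2}\lesssim L_n\lesssim\sqrt{\log(nQ_n)/n}$.*

The exponent depends on neither $B$ nor the shape of $\mathbb G$ inside its domain. Since $K(R,1)=(R+1)^2/(4R)$, taking $R=(1+\rho)/(1-\rho)$ gives the following.

**Corollary 4.1 (Root-$n$ threshold).** *Under the constraint $|\tau-1|\le\rho$, where $0<\rho<1$, the minimax exponent is $1/2$ if and only if $\gamma+\rho^2\le1$.*

Moderate shifts are already expensive. If $\gamma=0.95$ and $1/2\le\tau\le2$, then $\alpha\approx0.16$, even when $\mathcal Q$ has only two elements.

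## 5 Theoretical Properties

### 5.1 Finite Sample Bounds

The next result allows adaptively collected data.

**Theorem 5.1 (Length).** *Suppose $\varepsilon\le e^{-2}$. On the event of Theorem 3.1, the following hold simultaneously for all confining $\mathbb G$ and all finite $B$ with $D_{\mathbb G}(d\|\mu)\le B$.*

*(a) For every $\lambda\in(\gamma,1)$ there is $C=C(B,\gamma,\lambda)$ such that, for all integers $h\ge0$,*
$$|\widehat I|\le 2/n+\lambda^h+C^{h+1}\varphi^{h+1}(\varepsilon).$$

*(b) Suppose $R<\infty$. With $C=C(R,\gamma)$, we have $|\widehat I|\le C\sqrt\varepsilon$ if $\sigma^*>1$, and $|\widehat I|\le C\varepsilon^\alpha\log(1/\varepsilon)$ if $\sigma^*\le1$.*

*(c) If $(\tau-1)^2\le(1-\gamma)/2$, then $|\widehat I|\le C(1-\gamma)^{-1}\sqrt{\varepsilon\log(1/\varepsilon)}$ for an absolute constant $C$.*

### 5.2 Lower Bounds from Weighted Trees

Apart from the parametric bound $n^{-1/2}$, all our lower bounds come from one construction. As in [6, 7], we hide latent types among many states. The new ingredient is a way to realize prescribed ratios up to factors $1\pm\eta$ under both hypotheses. This precision is needed because a constant-factor change in $R$ changes the exponent.

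**Definition 5.1.** A *weighted tree* is a finite tree with an internal root $o$ and the following data.

- The children $z'$ of each internal node $z$ have probabilities $p(z')>0$ summing to one, and weights $w(z')>0$. Put $\bar w(z)=\sum_{z'}p(z')w(z')$.
- Each leaf has a weight $\bar w(z)>0$, equal to $1$ unless stated otherwise.
- Each node has a value $\Delta(z)\in[0,1]$, and $\Delta(z)=\gamma\sum_{z'}p(z')\Delta(z')$ at internal nodes.

The data will appear to follow $p$, while the target occupancy follows $\tilde p(z')=p(z')w(z')/\bar w(z)$. Fix an entry probability $\omega\in(0,1)$. For a node $z$ at depth $t$, let $\tilde P(z)$ be the probability of reaching it from $o$ under $\tilde p$, and put
$$d(z)=\omega\gamma^{t+1}\tilde P(z)\times\begin{cases}1-\gamma,&z\text{ internal},\\1,&z\text{ a leaf},\end{cases}\qquad\mu(z)=\frac{d(z)}{\bar w(z)}.$$
Then $\sum_zd(z)=\gamma\omega$.

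Fix also $\eta\in(0,1)$. For internal $z$, let $H_z=[(1-\eta)\min w(z'),\,(1+\eta)\max w(z')]$, with extrema over its children. For a leaf, let $H_z=[(1-\eta)\bar w(z),\,(1+\eta)\bar w(z)]$. Write $\widehat{\mathbb G}(z)=\sup_{H_z}\mathbb G$. Call a leaf *revealing* if $\Delta(z)>0$.

**Theorem 5.2 (Lifting).** *There is $c_0=c_0(\mathbb G,B,\gamma)>0$ with the following property. If*
$$\omega\le c_0,\qquad\sum_z\mu(z)\{1+\widehat{\mathbb G}(z)\}\le c_0,\qquad\sum_{z\ \mathrm{revealing}}\mu(z)\le\frac1{4n}, \tag{3}$$
*then $L_n\ge\gamma^2\eta\,\omega\,\Delta(o)/9$. The hard instances have finitely many states, one action, a known design, and $|\mathcal Q|=2$.*

## 6 Discussion

A bound on a discriminator can replace a weight model only if it penalizes both directions of shift. Root-$n$ intervals require much more: the ratio must lie in a band of relative half-width at most $\sqrt{1-\gamma}$.

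Three questions remain. Our lower bounds use a general design $\mu$, as the collection condition permits. The upper bounds still apply when $\mu$ is a behavior occupancy, but the optimal rates in that submodel may be faster. The $o(1)$ terms in Theorems 4.2 and 4.3 are not determined. Finally, computing $\widehat I$ takes time polynomial in $n$ and $|\mathcal Q|$, which is impractical for large nets.

## Appendix A: Technical Proofs

### A.1 Two Scalar Lemmas

**Lemma A.1.** *Let $\mathbb G$ be confining. With $\varphi(0)=0$, the map $\varphi$ is an increasing concave bijection of $[0,\infty)$, and $\varphi(m)\ge I_+(m)>m$ for $m>0$. Moreover,*
$$\varphi(Cm)\le C\varphi(m)\qquad(C\ge1), \tag{4}$$
*and $\varphi(m)/m\uparrow R$ as $m\downarrow0$. Put $v_j=\varphi^{-j}(1)$. Then $h_n=\min\{j:v_j\le1/n\}$, the sequence $-\log v_j$ is convex, and $v_j/v_{j+1}\to R$.*

*Proof.* We have $0<\tau_-(u)<1<\tau_+(u)<\infty$. Convexity of $\mathbb G$ makes $\tau_-$ convex and $\tau_+$ concave. Their perspectives $I_-$ and $I_+$ inherit these properties. Both tend to $0$ at $0$, the latter by superlinearity. Since $0<I_-(m)<m<I_+(m)$, both are increasing bijections.

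Hence $\varphi$ is an increasing concave bijection with $\varphi\ge I_+$. Concavity gives (4) and the monotonicity of $\varphi(m)/m$. The limit follows from
$$\varphi(m)/m=\tau_+(1/m)\big/\tau_-(1/\varphi(m)).$$
Finally, $v_j/v_{j+1}=\varphi(v_{j+1})/v_{j+1}\ge\varphi(1)>1$. Thus $v_j\downarrow0$, and these ratios increase to $R$. ∎

**Lemma A.2.** *The function $K(R,\sigma)^{1/\sigma}$ exceeds $1$ and is nondecreasing in $\sigma$. The root $\sigma^*(R)$ exists, is unique, and is continuous in $R$.*

*Proof.* We have $K^{1/\sigma}=\max_W\{\mathbb E(\mathbb EW/W)^\sigma\}^{1/\sigma}$, over random variables $W\in\{1,R\}$. Jensen's inequality and monotonicity of power means give the first claim. Hence $K$ is strictly increasing in $\sigma$. It is jointly continuous, and
$$\max\{1,\tfrac12((1+R)/2)^\sigma\}\le K\le R^\sigma.$$
So it increases from $1$ to $\infty$, and the remaining claims follow. ∎

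### A.2 Proof of Theorem 3.1

Fix $q,q'\in\mathcal Q$ and $k$. Put $\Delta=q-q'$, $U=\{\Delta>k/n\}$ and $g=\mathbf 1_U(\Delta-\gamma P\Delta)$.

The residuals $\zeta_i(q^\pi)$ are martingale differences whose conditional range has length at most $1$. Apply the Azuma–Hoeffding inequality to the first $j$ visits to $U$, setting missing terms to zero, and take a union bound over $j\le n$. Do the same for $\Delta(s_i',\pi)-P\Delta(x_i)$, whose range has length at most $2$. Outside an event of probability $4ne^{-2\Lambda}$,
$$\Big|\sum_{x_i\in U}\zeta_i(q^\pi)\Big|\le\sqrt{n_U\Lambda},\qquad\Big|\sum_{x_i\in U}\{\Delta(s_i',\pi)-P\Delta(x_i)\}\Big|\le2\sqrt{n_U\Lambda}. \tag{5}$$

Freedman's inequality [18] states that a martingale sum $S$ with increments at most $b$ and predictable variance $V$ satisfies
$$\mathbb P\{S\ge\sqrt{2v\Lambda}+2b\Lambda/3,\ V\le v\}\le e^{-\Lambda}.$$
Apply it to $n_U-n\mu(U)$ and to $n\mu g-\sum_ig(x_i)$, in the filtration generated by the $x_i$. Use $|g|\le2\cdot\mathbf 1_U$ and a union bound over the $n$ possible values of $1\vee\lceil n\mu(U)\rceil$. Outside an event of probability $2ne^{-\Lambda}$,
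$$n_U\lesssim n\mu(U)+\Lambda,\qquad n\mu g-\sum_ig(x_i)\lesssim\sqrt{n\mu(U)\Lambda}+\Lambda, \tag{6}$$
with absolute constants. By the choice of $\Lambda$, (5) and (6) hold for all $(q,q',k)$ with probability at least $1-\delta$.

A function within $1/n$ of $q^\pi$ changes each residual by at most $2/n$. By (5) it belongs to $\widehat{\mathcal Q}$, so $J(\pi)\in\widehat I$.

Now let $q$ and $q'$ attain the maximum and the minimum in $\widehat I$. Subtracting their constraints gives
$$\sum_{x_i\in U}\{\Delta(x_i)-\gamma\Delta(s_i',\pi)\}\le2\sqrt{n_U\Lambda}+4.$$
With (5) and (6), this yields $\mu g\lesssim\sqrt{\mu(U)\Lambda/n}+\Lambda/n$ for every $k$.

Take $f=(\lceil n\Delta\rceil/n)_+$. Then $f\ge\Delta$ everywhere and $f\le\Delta+1/n$ on $\{f>0\}$. Also $\{f>t\}=\{\Delta>\lfloor nt\rfloor/n\}$ for $t\in[0,1]$. These facts give (2) and the length bound. ∎

### A.3 Proof of Theorem 5.1

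Let $f$ be as in Theorem 3.1, and write $m(t)=\mu(f>t)$.

**Part (a).** We may assume $B\ge1$. Let $0\le g\le1$. If $\mu g>0$, Jensen's inequality gives
$$\mu g\cdot\mathbb G(dg/\mu g)\le\mu[g\,\mathbb G(\tau)]\le B.$$
Therefore
$$B\,I_-(\mu g/B)\le dg\le B\,I_+(\mu g/B),$$
and this is trivial if $\mu g=0$. By (1), $d(\gamma Pg)\le dg$ and $(1-\gamma)d_0g\le dg$. Apply the lower bound to $\gamma Pg$ and the upper bound to $g$. This gives
$$\gamma\,\mu Pg\le B\varphi(\mu g),\qquad(1-\gamma)\,d_0g\le B\varphi(\mu g). \tag{7}$$

Put $F(t)=\mu(f-t)_+$. Since $Pf\le t/\lambda+P(f-t/\lambda)_+$, inequality (7) shows that the left side of (2) is at least
$$F(t)+(1-\gamma/\lambda)\,t\,m(t)-B\varphi(F(t/\lambda)).$$
The middle term absorbs the square root in (2), because
$$\sqrt{\varepsilon m(t)}\le(1-\gamma/\lambda)\,t\,m(t)+\frac{\varepsilon}{4(1-\gamma/\lambda)t}.$$
Thus, with $c=1+1/\{4(1-\gamma/\lambda)\}$,
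$$F(t)\le B\varphi(F(t/\lambda))+c\varepsilon/t\qquad(0<t\le1).$$

Since $F(1)=0$, induction and (4) give $F(\lambda^j)\le(2B)^j\varphi^j(c\varepsilon\lambda^{-h})$ for $0\le j\le h$. By (7) and (4),
$$d_0f\le\lambda^h+\frac{B\varphi(F(\lambda^h))}{1-\gamma}\le\lambda^h+\frac{cB}{1-\gamma}\Big(\frac{2B}{\lambda}\Big)^h\varphi^{h+1}(\varepsilon).$$

**Part (b).** Fix $0<\sigma<\sigma^*$. Put $\beta=1+1/\sigma$ and
$$\psi(z)=\frac{\sigma z+\gamma z^{-\sigma}}{1+\sigma}.$$
For a random variable $W\in\{\underline\tau,\overline\tau\}$, the weighted AM–GM inequality gives
$$\min_{u>0}\mathbb E\,\psi(uW)=\{\gamma(\mathbb EW)^\sigma\,\mathbb EW^{-\sigma}\}^{1/(1+\sigma)}.$$
The expectation $\mathbb E\,\psi(uW)$ is convex and coercive in $u$, and linear in the law of $W$. By the minimax theorem and convexity of $\psi$, there is $u>0$ such that
$$\psi(u\tau)\le\{\gamma K(R,\sigma)\}^{1/(1+\sigma)}=:1-\kappa<1\qquad\mu\text{-a.e.} \tag{8}$$
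The same bound holds at $\underline\tau\le1$, which forces $u\ge\{\gamma/(1+\sigma)\}^{1/\sigma}$.

The AM–GM and Jensen inequalities give, pointwise,
$$f^{\beta-1}Pf\le\frac{\sigma u\tau\,P(f^\beta)+(u\tau)^{-\sigma}f^\beta}{1+\sigma}.$$
By (1), $\gamma\mu[\tau P(f^\beta)]=\mu[\tau f^\beta]-(1-\gamma)d_0(f^\beta)$. Together with (8), this yields
$$\mu[f^{\beta-1}(f-\gamma Pf)]\ge\kappa\,\mu(f^\beta)+\frac{(1-\gamma)u}{\beta}(d_0f)^\beta. \tag{9}$$

Now integrate (2) against $(\beta-1)t^{\beta-2}\,\mathrm dt$. The left side of (9) is at most
$$\varepsilon+(\beta-1)\int_0^1t^{\beta-2}\sqrt{\varepsilon m(t)}\,\mathrm dt.$$
The range $t<\sqrt\varepsilon$ contributes at most $\varepsilon^{\beta/2}$. On the remaining range use
$$t^{\beta-2}\sqrt{\varepsilon m(t)}\le\kappa t^{\beta-1}m(t)+\varepsilon t^{\beta-3}/(4\kappa).$$
Since $\mu(f^\beta)=\beta\int_0^1t^{\beta-1}m(t)\,\mathrm dt$, we obtain
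$$\frac{(1-\gamma)u}{\beta}(d_0f)^\beta\le\varepsilon+\varepsilon^{\beta/2}+\frac{\beta\varepsilon}{4\kappa}\int_{\sqrt\varepsilon}^1t^{\beta-3}\,\mathrm dt. \tag{10}$$

If $\sigma^*>1$, fix $\sigma\in(1,\sigma^*)$. Then $\beta<2$, and the right side of (10) is $O(\varepsilon^{\beta/2})$.

If $\sigma^*\le1$, put $\ell=\log(1/\varepsilon)\ge2$ and $\sigma=\sigma^*(1-1/\ell)$. Lemma A.2 gives $\gamma K(R,\sigma)\le\gamma^{1/\ell}$, so $\kappa\gtrsim1/\ell$. Since $\beta>2$, the integral is at most $\ell/2$. Since $1/\beta\ge\alpha(1-1/\ell)$, we conclude that
$$d_0f\lesssim(\varepsilon\ell^2)^{1/\beta}\lesssim\varepsilon^\alpha\ell.$$

**Part (c).** Take $\sigma=u=1$. Then
$$1-\psi(\tau)=\frac{1-\gamma-(\tau-1)^2}{2\tau}\ge\frac{1-\gamma}8.$$
Hence (10) holds with $\beta=2$ and $\kappa=(1-\gamma)/8$, which gives the claim. ∎

### A.4 Proof of Theorem 5.2

We construct two families of MDPs, indexed by $k\in\{0,1\}$.

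**Step 1: cells.** Put $\vartheta=\gamma\eta/3$ and $b(o)=0$. For each child $z'$ of an internal node $z$, put
$$b(z')=\frac\eta3\Big\{\Delta(z)-\gamma\sum_{z''}\tilde p(z'')\Delta(z'')\Big\},$$
where the sum is over the children of $z$. Then $|b|\le\eta/3$, and
$$\gamma\sum_{z'}\tilde p(z')\{b(z')+\vartheta\Delta(z')\}=\vartheta\Delta(z). \tag{11}$$

Split each node into two *cells* $\xi=(z,y)$, with $y=\pm1$. Define
$$\mu(\xi)=\mu(z)/2,\qquad q_k(\xi)=y+k\vartheta\Delta(z),\qquad\bar w_k(\xi)=\bar w(z)\{1+kb(z)y\}.$$
For internal $\xi=(z,y)$ and $\xi'=(z',y')$ with $z'$ a child of $z$, define
$$p(\xi')=p(z')/2,\qquad w_k(\xi,\xi')=w(z')\{1+kb(z)y\}\{1+kb(z')y'\}.$$
The $p$-average of $w_k(\xi,\cdot)$ is $\bar w_k(\xi)$. The recursion for $\Delta$ and (11) give, respectively,
$$\gamma\sum_{\xi'}p(\xi')q_k(\xi')=k\vartheta\Delta(z),\qquad\gamma\sum_{\xi'}p(\xi')\frac{w_k(\xi,\xi')}{\bar w_k(\xi)}q_k(\xi')=k\vartheta\Delta(z). \tag{12}$$
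Summing over the two cells of the parent of $z'$ gives
$$\gamma\sum_\xi\mu(\xi)p(\xi')w_k(\xi,\xi')=\mu(\xi')\bar w_k(\xi')\times\begin{cases}1,&z'\text{ internal},\\1-\gamma,&z'\text{ a leaf}.\end{cases} \tag{13}$$

**Step 2: hidden types.** Fix $k$ and an internal cell $\xi=(z,y)$. All values $w_k(\xi,\xi')$ lie in the interior of $H_z$, since $(1\pm\eta/3)^2\in(1-\eta,1+\eta)$. Choose $t^-<t^+$ in $H_z$ that strictly enclose these values and make $\theta=(\bar w_k-t^-)/(t^+-t^-)$ rational. Define probability vectors on the child cells by
$$p^+=p\,\frac{w_k-t^-}{\bar w_k-t^-},\qquad p^-=p\,\frac{t^+-w_k}{t^+-\bar w_k}.$$
Direct calculation gives
$$\theta p^++(1-\theta)p^-=p,\qquad\theta t^+p^++(1-\theta)t^-p^-=p\,w_k. \tag{14}$$
By (12), the expectation of $\gamma q_k$ under either vector is $k\vartheta\Delta(z)$.

**Step 3: the MDPs.** Choose $M$ so that every $\theta M$ is an integer. Each internal cell consists of $8n^2$ blocks of $M$ states. Independently in each block, give type $+$ to a uniformly random subset of $\theta M$ states, and type $-$ to the rest. Set $\tau=t^\pm$ according to type. Each leaf cell is a single state, with $\tau=\bar w_k(\xi)$. The dynamics are as follows.

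- A state of type $\pm$ in an internal cell $(z,y)$ has reward $y$. It draws its next cell from $p^\pm$.
- A leaf state $\xi$ is absorbing, with reward $(1-\gamma)q_k(\xi)$.
- The initial state $s^0$ has reward $0$. It moves to each cell $(o,\pm1)$ with probability $\omega/2$. Otherwise it moves to an absorbing state $s^\dagger$ with reward $0$.
- On entering a cell, the next state is drawn with probability proportional to $\tau$.

Let $\mu$ be uniform within cells, with $\mu(s^0)=1-\gamma$ and $\mu(s^\dagger)=\gamma-\sum_z\mu(z)$. It depends on neither $k$ nor the types. Put $\tau(s^0)=1$ and $\tau(s^\dagger)=\gamma(1-\omega)/\mu(s^\dagger)$.

The average of $\tau$ in a cell is $\bar w_k(\xi)$. By (13) and (14), $\tau\mu$ solves the flow equation (1), so it is the occupancy. Hence
$$D_{\mathbb G}(d\|\mu)\le\sum_z\mu(z)\widehat{\mathbb G}(z)+\mathbb G(\tau(s^\dagger)).$$
This is at most $B$ for small $c_0$, because $\mathbb G$ is continuous at $1$.

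By Step 2, the value function is $q_k$ for every assignment of types, with $q_k(s^\dagger)=0$ and $q_k(s^0)=k\gamma\omega\vartheta\Delta(o)$. Replace $r$ by $(r+1-\gamma)/3$. The two value functions become $(q_k+1)/3\in[0,1]$, and we take them as $\mathcal Q$. The two returns then differ by $\gamma^2\eta\omega\Delta(o)/9$.

**Step 4: indistinguishability.** Let $\nu$ be the law of a transition $(s,s')$, with $s\sim\mu$, when $p^\pm$ is replaced by $p$ and states are drawn uniformly within cells. The likelihood ratio of an actual transition with respect to $\nu$ is a product of at most two factors:

- $p^{\mathrm{type}(s)}(\xi')/p(\xi')$, present if $s$ lies in an internal cell;
- $\tau(s')/\bar w_k(\xi')$, present if $s'$ lies in an internal cell.

Here $\xi'$ is the cell of $s'$. Each factor depends on the type of one state and has mean one.

Let $E$ be the event that no block is hit twice by the $2n$ sampled states and that no $s_i$ lies in a revealing leaf. Then
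$$\nu^n(E)\ge1-\frac{2n^2}{8n^2}-\frac14=\frac12.$$
For a sample in $E$ the factors are independent, and the rewards do not depend on $k$. After averaging over types, the two data laws therefore coincide on $E$ and give it mass at least $1/2$.

A rule as in Definition 2.2 fails with probability at most $\delta<1/4$ under each mixture. So at some outcome in $E$ it has length at most $\ell$ and covers both returns. This proves the bound. ∎

### A.5 Proof of Theorem 4.1

The positive assertion follows from Theorems 4.2 and 4.3, proved below. For the negative one, choose $\eta$ so that $\mathbb G$ is finite on $[1-\eta,1+\eta]$. Give $o$ two leaves $z_1$ and $z_2$, each of probability $1/2$, with $\Delta(z_1)=1$ and $\Delta(z_2)=0$. Then $\Delta(o)=\gamma/2$.

If $\mathbb G(0)<\infty$, take $w(z_1)=1/n$ and $w(z_2)=1$. Then $\mu(z_1)\le\omega/n$, $\sum_z\mu(z)\le2\omega$, and $\widehat{\mathbb G}\le\max\{\mathbb G(0),\mathbb G(1+\eta)\}$.

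If $\mathbb G$ is not superlinear, convexity gives $\mathbb G(x)=O(x)$ on $[1,\infty)$. Take $w\equiv1$ and $\bar w(z_1)=n$. Then $\mu(z_1)\le\omega/n$ and $\widehat{\mathbb G}(z_1)=O(n)$, while $\widehat{\mathbb G}$ is bounded at the other two nodes.

In both cases (3) holds for a small $\omega$ that does not depend on $n$. Theorem 5.2 gives $\inf_nL_n>0$. ∎

### A.6 Proof of Theorem 4.2

By Lemma A.1, $v_j>0$ and $v_j^{1/j}\to0$. Hence $h_n\to\infty$ and $h_n=o(\log n)$.

**Upper bound.** Fix $\theta\in(0,1/2)$ and $\lambda\in(\gamma,1)$. Put $k=\lfloor(1-\theta)h_n\rfloor$ and $h=\lfloor(1-2\theta)h_n\rfloor$. Since $-\log v_j$ is convex, $v_0=1$ and $v_{h_n-1}>1/n$, for large $n$ we have
$$v_k\ge n^{-k/(h_n-1)}\ge n^{-1+\theta/2}\ge\varepsilon.$$
Thus $\varphi^{h+1}(\varepsilon)\le v_{k-h-1}$, where $k-h-1\ge\theta h_n-2$. This quantity and $2/n$ both decay faster than any exponential in $h_n$. Theorem 5.1(a) gives $L_n\le2\lambda^h$ for large $n$. Let $\theta\downarrow0$ and $\lambda\downarrow\gamma$.

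**Lower bound.** Fix $p\in(0,1)$ and an integer $k\ge2$, and put $\Gamma=8/(1-p)$. Since $R=\infty$, there is $m_0\in(0,1]$ such that $\varphi(m)\ge\Gamma^km$ for all $m\le m_0$. Define $m_{j+1}=\varphi^{-1}(\Gamma m_j)$. This sequence decreases. By (4),
$$\varphi^k(m_{j+k})\le\Gamma^km_j\le\varphi(m_j),$$
so $m_{ik}\le v_{i(k-1)}$ for every $i$. With $h=1+k\lceil h_n/(k-1)\rceil$, it follows that $m_{h-1}\le1/n$.

Take a path $o=z_0,z_1,\dots,z_h$. For $j<h$, the node $z_j$ moves to $z_{j+1}$ with probability $p$, and otherwise to a side leaf with $\Delta=0$. Put $\Delta(z_j)=(\gamma p)^{h-j}$. The only revealing leaf is $z_h$.

Choose $\eta\le1/2$ so that $\mathbb G\le1$ on $[1-\eta,1+\eta]$. Write $\tau_j^\pm=\tau_\pm(1/m_j)$. Give $z_{j+1}$ the weight $w=\tau_j^-/(1-\eta)\le1$. Give the side leaf of $z_j$ the weight $w=\tau_j^+/(1+\eta)\ge1$. Then for $j<h$,
$$\widehat{\mathbb G}(z_j)\le1/m_j,\qquad\bar w(z_j)\ge(1-p)\tau_j^+/2.$$

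Convexity of $I_-$ gives $m_{j+1}\tau_{j+1}^+=I_-(\Gamma m_j)\ge\Gamma m_j\tau_j^-$. Hence, for $j+1<h$,
$$\frac{\mu(z_{j+1})}{\mu(z_j)}=\frac{\gamma p\,w(z_{j+1})}{\bar w(z_{j+1})}\le\frac{4\tau_j^-}{(1-p)\tau_{j+1}^+}\le\frac{m_{j+1}}{2m_j}.$$
So $\mu(z_j)\le C\omega2^{-j}m_j$ for $j<h$, with $C$ independent of $n$.

The leaves have total mass at most $\omega$ and satisfy $\widehat{\mathbb G}\le1$. Also,
$$\mu(z_h)\le\frac{\mu(z_{h-1})}{1-\gamma}\le\frac{C\omega}{(1-\gamma)n}.$$
Therefore (3) holds for a small $\omega$ independent of $n$, and $L_n\gtrsim(\gamma p)^h$. Let $p\uparrow1$ and $k\to\infty$. ∎

### A.7 Proof of Theorem 4.3

The upper bounds follow from Theorem 5.1(b).

**The parametric bound.** Let $s^0$ have reward $0$ and move to absorbing states of values $1$ and $0$ with probabilities $1/2+t$ and $1/2-t$. Take $\mu=(1-\gamma,\gamma/2,\gamma/2)$, so that $|\tau-1|\le2t$. Compare $t=0$ with $t=c/\sqrt n$, and let $\mathcal Q$ consist of the two value functions. Both instances satisfy the shift bound for large $n$. For small $c$, Pinsker's inequality bounds the total variation distance between their data laws by $1/2$. Hence $L_n\ge\gamma c/\sqrt n$.

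**The Kantorovich bound.** Choose $\underline\tau<w_1<1<w_2<\overline\tau$. Choose $\eta$ so that $\mathbb G$ is finite on $[(1-\eta)w_1,(1+\eta)w_2]$. Put $\sigma=\sigma^*(w_2/w_1)$ and $\beta=1+1/\sigma$. By the definition of $K$, there is a nondegenerate random variable $W\in\{w_1,w_2\}$ with $\gamma(\mathbb EW)^\sigma\,\mathbb EW^{-\sigma}=1$.

Define $Z=W^{-\sigma}/(\gamma\mathbb EW^{-\sigma})$, and let $Z_{\max}>1$ be its larger value. Then
$$\gamma\,\mathbb EZ=1,\qquad\gamma\,\frac{\mathbb E[WZ^\beta]}{\mathbb EW}=\{\gamma(\mathbb EW)^\sigma\,\mathbb EW^{-\sigma}\}^{-1/\sigma}=1. \tag{15}$$

For $n\ge2$, grow a binary tree from $\Delta(o)=n^{-1/\beta}/Z_{\max}$. The two children of a node have the weights and probabilities of $W$, and moving to a child multiplies $\Delta$ by the corresponding value of $Z$. Stop when $\Delta\ge1/Z_{\max}$, or at a depth $T$ with $\gamma^T\le1/n$. Then $\Delta\le1$ everywhere, and the first identity in (15) gives the required recursion for $\Delta$.

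By the second identity, $\gamma^t\Delta(z_t)^\beta$ is a martingale when the path $z_t$ follows $\tilde p$. Optional stopping gives
$$\sum_{z\text{ a leaf}}\mu(z)\le\omega\{\gamma^T+Z_{\max}^\beta\Delta(o)^\beta\}\le2\omega/n.$$
Moreover, $\sum_z\mu(z)\le\omega/w_1$, and $\widehat{\mathbb G}$ is bounded independently of $n$. Thus (3) holds for a small fixed $\omega$, and
$$L_n\gtrsim n^{-1/\beta}=n^{-\sigma/(1+\sigma)}.$$
Let $w_2/w_1\uparrow R$ and use the continuity in Lemma A.2. Together with the parametric bound, this gives $L_n\ge n^{-\alpha-o(1)}$. ∎
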